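\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Minimax designs for the order 1 Sobol indices of stochastic models with many dependent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $p$ inputs of a stochastic model have a known but dependent distribution, there are two standard ways of spending $n$ simulations on the Sobol indices of order 1. Pick-freeze designs give a mean square error of order $p/n$. A single i.i.d.\ sample gives an error that is free of $p$, but that deteriorates to $n^{-8\alpha/(4\alpha+1)}$ when the regularity $\alpha$ of the main effects is below $1/4$. We determine the best rate over all designs. For main effects in a Besov ball of $\mathcal B(\alpha,q,\infty)$, $2<q\le4$, and in the worst case over input distributions, it is
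\[
n^{-1}+n^{-2}\min\big\{(np)^{1/(2\alpha+1)},\,n^{2/(4\alpha+1)}\big\},
\]
for fixed and sequential designs alike. Both standard methods can thus be improved by a power of $n$, and for $\alpha<1/4$ the parametric rate holds exactly when $p=O(n^{2\alpha})$. For $q=2$, the exact rate for fixed designs is obtained by replacing $p$ with $p\log^2n$. For $p\le\sqrt n/\log^4n$, a two-stage design attains these rates without knowledge of the regularity and without logarithmic loss.
\end{abstract}

\section{Introduction}

Simulation models, in epidemiology and elsewhere, often combine a long list of uncertain parameters with a high cost per run. Following Castellan, Cousien and Tran \cite{CCT}, we consider a bounded output
\begin{equation}\label{model}
Y=f(X,\varepsilon),
\end{equation}
where $X=(X_1,\dots,X_p)$ has a known distribution, with components that may be dependent, and where the noise $\varepsilon$ is out of the user's control. The influence of the inputs is measured by the Sobol indices of order 1 \cite{sobol},
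\begin{equation}
S_\ell=\frac{\Var\big(\E[Y\,|\,X_\ell]\big)}{\Var(Y)},\qquad 1\le\ell\le p .
\end{equation}
We want to estimate all of them with a total of $n$ calls to $f$.

Pick-freeze estimators, such as that of Jansen \cite{jansen}, extend to dependent inputs by conditional sampling \cite{KTA}. They need no regularity, but they split the budget between the inputs, so that the mean square error (MSE) is of order $p/n$. Nested Monte-Carlo estimators \cite{SAS,ZC} split it in the same way. Replicated designs \cite{MJ,TP} avoid the factor $p$ by permuting the columns of a sample, which requires independent inputs.

The alternative is to compute all the indices from one i.i.d.\ sample, by non-parametric regression \cite{DG,DGKLP,DH} or with ranks \cite{GGKL}; see \cite{DB} for a recent version with importance sampling. In \cite{CCT}, this is done with warped wavelets, and the only smoothness involved is the Besov regularity $\alpha$ of the conditional expectation, as a function of the quantile of $X_\ell$. The factor $p$ is then exchanged for the elbow of quadratic functionals \cite{BR,laurent,RTLV}: the MSE is of order $1/n$ for $\alpha\ge1/4$, and $n^{-8\alpha/(4\alpha+1)}$ for $\alpha<1/4$.

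The user of a simulator is not restricted to these two designs. Is it really necessary to choose between the factor $p$ and the elbow? We have not found this question in the literature. We show that the answer is negative over a polynomial range of $p$, and we find the minimax rate as a function of $(n,p,\alpha)$.

In Section \ref{sec:est}, we introduce a design in which the low frequencies of all the main effects are estimated from a common sample, while each input receives its own simulations for the high frequencies only. The first part is the usual U-statistic for a quadratic functional \cite{laurent}. The second part has a small variance because its target is small. That the number of replications should be tuned to the size of the target is known from Sun et al.\ \cite{SAS}, and mixing several numbers of replications is an idea found in multilevel nested simulation \cite{GH} and in the study of populations of coins \cite{LV}. We then state matching lower bounds and a result on adaptation. The lower bounds rest on an input distribution for which simulations cannot be shared efficiently between the inputs. Open points are listed in Section \ref{sec:conc}, and the proofs are in Section \ref{sec:proofs}.

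We write $[k]=\{1,\dots,k\}$. The positive constants $c$ and $C$ may change at each occurrence. They never depend on $n$, $p$, $f$ or the distribution of $X$.

\section{A hybrid estimator of the Sobol indices of order 1}\label{sec:est}

We assume that the inputs have continuous distribution functions $G_\ell$. Replacing $X_\ell$ by $G_\ell(X_\ell)$, which is the warping used in \cite{CCT}, we may suppose that the law $\mu$ of $X$ is carried by $[0,1]^p$ and has uniform marginals. With $h_\ell(u)=\E[Y\,|\,X_\ell=u]$,
\[
S_\ell=\frac{V_\ell-\E(Y)^2}{\Var(Y)},\qquad V_\ell=\|h_\ell\|_2^2 .
\]

\subsection{Definitions}

Fix $\alpha\in(0,1]$, $q\in[2,4]$ and $R>0$. Let $\mathcal F(\mu)$ be the set of models \eqref{model} such that $|f|\le1$, $\Var(Y)\ge1/8$ and
\begin{equation}\label{besov}
\Big(\int_0^{1-v}|h_\ell(u+v)-h_\ell(u)|^q\,du\Big)^{1/q}\le Rv^\alpha
\qquad\text{for all }v\in(0,1),\ \ell\in[p].
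\end{equation}
For $\alpha<1$ this is a ball of the Besov space $\mathcal B(\alpha,q,\infty)$, and $q=2$ is the case considered in \cite{CCT}. No smoothness of $f$ itself is assumed. Throughout the paper,
\[
\Lambda=1\ \text{ if }q>2,\qquad \Lambda=\log^2n\ \text{ if }q=2 .
\]

A call at a point $x$ returns $f(x,\varepsilon)$, with a new independent copy of $\varepsilon$. A \emph{sequential procedure} makes at most $n$ calls, at points that may depend on the previous responses and on an internal randomization, and returns $\widehat S_1,\dots,\widehat S_p$. It has a \emph{fixed design} if the points, possibly random, do not depend on the responses. Only calls are counted: sampling from $\mu$ and from its conditional laws is free. We study
\begin{equation}\label{risk}
\mathcal R_{\rm seq}(n,p)=\sup_\mu\ \inf_{\text{procedures}}\ \sup_{f\in\mathcal F(\mu)}\ \max_{\ell\in[p]}\ \E\big[(\widehat S_\ell-S_\ell)^2\big],
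\end{equation}
and its analogue $\mathcal R_{\rm fix}(n,p)\ge\mathcal R_{\rm seq}(n,p)$ for fixed designs. The procedure may be tailored to $\mu$.

\paragraph{The common sample.}
Let $(X^i,Y^i)_{i\le m}$ be an i.i.d.\ sample from \eqref{model} of size $m=\lceil n/2\rceil$, with empirical mean $\bar Y$ and empirical variance $\widehat\sigma^2$. Given an estimator $\widehat V_\ell$ of $V_\ell$, we always take
\begin{equation}\label{generic}
\widehat S_\ell=\text{the point of $[0,1]$ closest to }\ \frac{\widehat V_\ell-\bar Y^2}{\max(\widehat\sigma^2,1/8)} .
\end{equation}
Partition $[0,1]$ into $k$ intervals of equal length, called bins, and let $P_k$ be the orthogonal projection on the functions that are constant on each bin. An unbiased estimator of $\|P_kh_\ell\|_2^2$ is
\begin{equation}
\widehat U_{\ell,k}=\frac{k}{m(m-1)}\sum_{i\ne j}Y^iY^j\,\ind\{X^i_\ell\text{ and }X^j_\ell\text{ are in the same bin}\}.
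\end{equation}
For dyadic $k$, this is a sum of squared warped Haar coefficients with the diagonal terms removed.

\paragraph{The blocks.}
To reach the remaining part of $V_\ell$, draw a bin uniformly, then two independent uniform points $U,U'$ in it. With $\theta=(h_\ell(U)-h_\ell(U'))/2$, we have
\begin{equation}\label{split}
V_\ell=\|P_kh_\ell\|_2^2+2\,\E(\theta^2).
\end{equation}
A \emph{difference} is a variable $Z=(Y-Y')/2$, where $Y$ and $Y'$ are the responses at independent points drawn from $\mu(\cdot\,|\,X_\ell=U)$ and $\mu(\cdot\,|\,X_\ell=U')$. Given $(U,U')$, successive differences are i.i.d.\ in $[-1,1]$ with mean $\theta$.

Let $r=2^I$ with $I\ge0$ an integer, and set, for $0\le i\le I$,
\[
s_i=I-i+1,\qquad w_i=\frac1{s_i^2}+\frac1{I+1}.
\]
For $j<I$, \emph{test $j$} computes the mean $\bar Z_j$ of $2^j$ new differences, and rejects if $2^j\bar Z_j^2>16s_j$. Test $I$ always rejects. A \emph{block of level $i$} draws one pair $(U,U')$, performs the tests $0,\dots,i$, and computes two further means $\bar Z'$ and $\bar Z''$, each of $2^i$ new differences. It returns
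\[
W_i=\bar Z'\bar Z''\,\ind_{A_i},\qquad A_i=\{\text{test $i$ is the first one to reject}\}.
\]
All the calls are made whatever the outcomes of the tests. There are at most $8\cdot2^i$ of them.

\begin{definition}\label{def:est}
Let $T=n/(200p)$, let $r=2^I\le T$ and $k=k_r=\lceil np/r\rceil$. For each $i\le I$, run $m_i=\lceil Tw_i2^{-i}\rceil$ independent blocks of level $i$ for the input $\ell$, and let $\bar W_i$ be the average of their outputs. The hybrid estimator is
\[
\widehat V_{\ell,r}=\widehat U_{\ell,k}+2\sum_{i=0}^I\bar W_i .
\]
\end{definition}

This is a fixed design. Since $\sum_iw_i\le3$, the blocks cost at most $24T+16r\le40T$ calls per input, hence at most $n/5$ in total.

The reason for the gain is the following. The typical size of $\theta$ is $k^{-\alpha}$. As long as $r\le k^{2\alpha}$, a product of two means of $r$ differences therefore has a variance of order $r^{-2}$. The budget of one input pays for about $n/(pr)$ such products, which gives a variance $p/(nr)$ instead of $p/n$. The choice of $k_r$ balances it with the term $k/n^2$ in the variance of $\widehat U_{\ell,k}$. The tests assign the pairs with an atypically large $\theta$ to lower levels, where the blocks are more numerous.

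The variance of the blocks will be controlled by
\begin{equation}\label{Psi}
\Psi_\ell(r)=\frac1r+\sum_{i=0}^I\gamma_i\,\P(A_i),\qquad\gamma_i=\frac{s_i^2}{2^iw_i}.
\end{equation}
This quantity can be estimated, which gives a data-driven choice of $r$.

\begin{definition}\label{def:adapt}
Let $L=\log_2n$. For each $\ell$ and each power of two $r\le T/L$, run the blocks of Definition \ref{def:est} with $T/L$ in place of $T$. Define $\widehat\Psi_\ell(r)$ by replacing $\P(A_i)$ in \eqref{Psi} with its frequency among the blocks of level $i$, and let $\widehat r_\ell$ minimize $\widehat\Psi_\ell$. The two-stage estimator is $\widehat V_{\ell,\widehat r_\ell}$, computed from new simulations. If $T<L$, we set it to $0$.
\end{definition}

The total cost is at most $m+2n/5\le n$ for $n\ge5$, and $(\alpha,q,R)$ is not used.

\subsection{Statistical properties}

\begin{lemma}\label{lem:ratio}
For $f\in\mathcal F(\mu)$, the estimator \eqref{generic} satisfies
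$\E[(\widehat S_\ell-S_\ell)^2]\le C/n+C\,\E[(\widehat V_\ell-V_\ell)^2]$.
\end{lemma}

\begin{proof}
Since $0\le S_\ell\le1$ and $\Var(Y)\ge1/8$,
\[
|\widehat S_\ell-S_\ell|\le8|\widehat V_\ell-V_\ell|+8|\bar Y^2-\E(Y)^2|+8|\widehat\sigma^2-\Var(Y)|.
\]
As $|Y|\le1$, the last two terms have second moments at most $C/n$.
\end{proof}

The relevant resolution and number of replications are
\begin{equation}\label{star}
k_*=(np\Lambda)^{1/(2\alpha+1)},\qquad r_*=\frac{np}{k_*}=\frac{k_*^{2\alpha}}{\Lambda}.
\end{equation}

\begin{prop}\label{prop:var}
For every $\mu$, every $f$ bounded by $1$ and every power of two $r\le T$, the estimator $\widehat V_{\ell,r}$ is unbiased and
\[
\Var(\widehat V_{\ell,r})\le\frac Cn\big(1+p\,\Psi_\ell(r)\big).
\]
If moreover \eqref{besov} holds and $r\le r_*$, then $\Psi_\ell(r)\le C/r$.
\end{prop}

Our main result is expressed with the function
\begin{equation}
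\rho(n,p)=\frac1n+\frac1{n^2}\min\Big\{(np)^{\frac1{2\alpha+1}},\ n^{\frac2{4\alpha+1}}\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
There exist $c,C,n_0$, depending only on $(\alpha,q,R)$, such that for all $n\ge n_0$ and all $p\ge1$:
\begin{enumerate}
\item[(i)] $c\,\rho(n,p\Lambda)\le\mathcal R_{\rm fix}(n,p)\le C\rho(n,p\Lambda)$;
\item[(ii)] $\mathcal R_{\rm seq}(n,p)\ge c\,\rho(n,p)$.
\end{enumerate}
In particular, both risks are of order $\rho(n,p)$ when $q>2$. For every integer $d\ge1$, the lower bound in (i) remains true, with $c$ and $n_0$ depending also on $d$, if the supremum in \eqref{risk} is restricted to densities $\mu$ under which any $d$ inputs are independent.
\end{theorem}

Comparing the terms of $\rho$ reveals two elbows in the number of inputs.

\begin{corollary}\label{cor}
Let $\alpha<1/4$ and $q>2$. The minimax MSE, for fixed or sequential designs, is of order
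\[
\begin{cases}
n^{-1}&\text{if }p\le n^{2\alpha},\\[2pt]
p^{\frac1{2\alpha+1}}\,n^{-\frac{4\alpha+1}{2\alpha+1}}&\text{if }n^{2\alpha}\le p\le n^{\frac1{4\alpha+1}},\\[2pt]
n^{-\frac{8\alpha}{4\alpha+1}}&\text{if }p\ge n^{\frac1{4\alpha+1}}.
\end{cases}
\]
For $q=2$ and fixed designs, the same holds with $p\log^2n$ in place of $p$.
\end{corollary}

In the first regime, neither the number of inputs nor their low regularity affects the rate. In the last one, no design improves on the i.i.d.\ sample.

\begin{theorem}\label{th:adapt}
For $n\ge n_0(\alpha,q,R)$, every $p$, every $\mu$ and every $f\in\mathcal F(\mu)$, the two-stage estimator satisfies
\[
\max_\ell\E\big[(\widehat S_\ell-S_\ell)^2\big]\le C\Big(\frac1n+\frac{(np\Lambda)^{1/(2\alpha+1)}}{n^2}+\frac{p^2\log^7n}{n^2}\Big).
\]
If $p\le\sqrt n/\log^4n$, the right hand side is at most $C\rho(n,p\Lambda)$.
\end{theorem}

In this range of $p$, adaptation costs only a constant, even when the rate is non-parametric. By contrast, adaptive estimation of a quadratic functional below the elbow costs a logarithmic factor in the Gaussian white noise model \cite{EL}. The difference is that all our candidate estimators are unbiased, so that only a variance has to be estimated.

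An adaptive bound of order $n^{-1}+n^{-8\alpha/(4\alpha+1)}$ for i.i.d.\ samples is stated in \cite{CCT}. We do not rely on it, because its proof uses the resolution level $2\log_2(n)/(4\alpha+1)$, which exceeds the largest level $\log_2\sqrt n$ of that estimator when $\alpha<3/4$. The non-adaptive bound that we need is classical, and is proved again in Section \ref{sec:upper}.

\subsection{Comparison with the classical designs}

If $\alpha<1/4$ and $p=n^\gamma$ with $0<\gamma<1/(4\alpha+1)$, the minimax rate is smaller than both classical rates by a power of $n$. Table \ref{tab} gives an example.

\begin{table}[ht]
\centering
\caption{Order of the MSE for $\alpha=1/8$ and $q>2$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|cccc|}
\hline
&$p=n^{1/4}$&$p=n^{1/3}$&$p=n^{1/2}$&$p=n^{2/3}$\\
\hline
Pick-freeze&$n^{-3/4}$&$n^{-2/3}$&$n^{-1/2}$&$n^{-1/3}$\\
I.i.d.\ sample&$n^{-2/3}$&$n^{-2/3}$&$n^{-2/3}$&$n^{-2/3}$\\
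Minimax&$n^{-1}$&$n^{-14/15}$&$n^{-4/5}$&$n^{-2/3}$\\
\hline
\end{tabular}
\end{table}

Both elbows of Corollary \ref{cor} are caused by the dependence between the inputs. Indeed, suppose that the inputs are independent and that $p\le m'=\lfloor n/2\rfloor$, and consider the following version of the replicated designs of \cite{MJ,TP}. Draw i.i.d.\ uniform entries $X^i_\ell$, with $i\in\mathbb Z/m'\mathbb Z$. Let $Y^i$ and $\widetilde Y^i$ be the responses at $(X^i_1,\dots,X^i_p)$ and at $(X_1^{i+1},\dots,X_p^{i+p})$. The $m'$ products $Y^i\widetilde Y^{i-\ell}$ have mean $V_\ell$. Each entry appears in at most two of them, so the Hoeffding decomposition bounds the variance of their average by $2/m'$, without any regularity. The last assertion of Theorem \ref{th:main} shows that, for fixed designs, $d$-wise independence gives none of this benefit, however large the constant $d$ is.

\section{Conclusion}\label{sec:conc}

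With dependent inputs, simulations are best shared at low frequencies and assigned to a single input at high frequencies. This combination attains the parametric rate for every positive regularity $\alpha$ and up to about $n^{2\alpha}$ inputs. When $\alpha<1/4$, no procedure can do so for a larger order of $p$.

Some points are not settled here. For $q=2$ and sequential designs, we only locate the risk between $\rho(n,p)$ and $\rho(n,p\log^2n)$. Our upper bounds hold for every input distribution, but the least favourable distributions are irregular and depend on $n$; a specific family, such as the Gaussian copulas, may allow faster rates. Finally, the numerical constants in Definitions \ref{def:est} and \ref{def:adapt} were chosen for the proofs, and we have not studied their calibration on simulations.

\section{Proofs}\label{sec:proofs}

In this section, $n$ is large enough, in a way that does not depend on $p$.

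\subsection{Proof of Proposition \ref{prop:var}}

\noindent\textbf{Step 1: Expectation.}
Let $\psi_i=\P(A_i\,|\,U,U')$. Test $j$ is the same in all the blocks where it appears, and test $I$ always rejects, so $\sum_{i=0}^I\psi_i=1$. Given $(U,U')$, the variables $\bar Z'$, $\bar Z''$ and $\ind_{A_i}$ are independent. With $y_i=2^i\theta^2$, this gives
\begin{equation}\label{moments}
\E[W_i\,|\,U,U']=\theta^2\psi_i,\qquad \E[W_i^2\,|\,U,U']\le4^{-i}(1+y_i)^2\psi_i .
\end{equation}
Hence $\sum_i\E(W_i)=\E(\theta^2)$, and $\widehat V_{\ell,r}$ is unbiased by \eqref{split}.

\medskip\noindent\textbf{Step 2: Variance.}
The kernel of the U-statistic $\widehat U_{\ell,k}$ has second moment at most $k$, and its first projection $YP_kh_\ell(X_\ell)$ is bounded by $1$. Thus, for any $k$,
\begin{equation}\label{varU}
\Var(\widehat U_{\ell,k})\le\frac4m+\frac{2k}{m(m-1)} .
\end{equation}
For $k=k_r$, this is at most $C(1+p/r)/n$.

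For the blocks, we use Hoeffding's inequality, $\P(|\bar Z_j-\theta|\ge x\,|\,U,U')\le2\exp(-2^jx^2/2)$. Suppose that $y_i>256s_i$. Then $i\ge1$ and $2^{i-1}\theta^2>64s_{i-1}$, so test $i-1$ can accept only if $|\bar Z_{i-1}|\le|\theta|/2$. Therefore $\psi_i\le2e^{-y_i/16}$, and $(1+y_i)^2\psi_i\le Ce^{-y_i/32}\le Ce^{-2s_i}$. If instead $y_i\le256s_i$, then $(1+y_i)^2\le Cs_i^2$. By \eqref{moments},
\[
\E(W_i^2)\le C4^{-i}s_i^2\big(\P(A_i)+e^{-2s_i}\big).
\]
Since $w_i\ge s_i^{-2}$ and $2^i=2r2^{-s_i}$,
\begin{equation}\label{gamma}
\gamma_i\le s_i^42^{-i},\qquad\sum_i\gamma_ie^{-2s_i}\le\frac1r\sum_{s\ge1}s^42^se^{-2s}\le\frac Cr .
\end{equation}
Using $m_i\ge Tw_i2^{-i}$, we obtain $\sum_i\E(W_i^2)/m_i\le C\Psi_\ell(r)/T$. Together with \eqref{varU}, this proves the variance bound.

\medskip\noindent\textbf{Step 3: Upper bound for $\Psi_\ell(r)$.}
Under \eqref{besov},
\begin{equation}\label{theta}
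\E|\theta|^q\le2^{1-q}k\int_0^{1/k}\!\!\int_0^{1-v}|h_\ell(u+v)-h_\ell(u)|^q\,du\,dv\le R^qk^{-q\alpha}.
\end{equation}
If $i<I$ and $y_i\le4s_i$, test $i$ can reject only if $|\bar Z_i-\theta|\ge2(s_i/2^i)^{1/2}$, so $\psi_i\le2e^{-2s_i}$. Also $\psi_I\le1=e^2e^{-2s_I}$. By \eqref{gamma},
\[
\Psi_\ell(r)\le\frac Cr+\Phi,\qquad\Phi=\sum_i\gamma_i\,\E\big[\psi_i\ind\{y_i>4s_i\}\big].
\]
If $q=2$, we bound the indicator by $y_i/s_i$. As $s_i/w_i\le(I+1)^2$ and $\sum_i\psi_i=1$,
\[
\Phi\le(I+1)^2\,\E(\theta^2)\le C\Lambda k^{-2\alpha}.
\]
If $q>2$, we bound it by $y_i^{q/2}$, and we get
\[
\Phi\le\E|\theta|^q\sum_is_i^42^{i(q/2-1)}\le Cr^{q/2-1}k^{-q\alpha}=\frac Cr\big(rk^{-2\alpha}\big)^{q/2}.
\]
For $r\le r_*$ we have $k_r\ge k_*$, hence $r\Lambda k_r^{-2\alpha}\le1$ by \eqref{star}. In both cases $\Phi\le C/r$.\qed

\subsection{Proof of the upper bound in Theorem \ref{th:main}}\label{sec:upper}

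The conditions $p\Lambda\le n^{1/(4\alpha+1)}$ and $k_*\le n^{2/(4\alpha+1)}$ are equivalent. Suppose first that they hold. Then $\min(r_*,T)\ge1$ for large $n$, and we take for $r$ the largest power of two not exceeding $\min(r_*,T)$. By Proposition \ref{prop:var},
\[
\E\big[(\widehat V_{\ell,r}-V_\ell)^2\big]\le C\Big(\frac1n+\frac{k_*}{n^2}+\frac{p^2}{n^2}\Big).
\]
Moreover $p^{4\alpha+2}\le np$, so $p^2\le k_*$.

Otherwise, we use $\widehat U_{\ell,k}$ alone, with $k=\lceil n^{2/(4\alpha+1)}\rceil$. Its bias is at most $2R^2k^{-2\alpha}$ in absolute value, by \eqref{split} and \eqref{theta}. With \eqref{varU}, its MSE is at most $C(n^{-1}+n^{-8\alpha/(4\alpha+1)})$. Lemma \ref{lem:ratio} concludes in both cases.\qed

\subsection{Proof of Theorem \ref{th:adapt}}

If $T<L$, the bound is trivial since the loss is at most $1$. Assume $T\ge L$ and fix $\ell$. There are at most $L$ candidates $r$, each with at most $L$ levels. The probability $\pi_i=\P(A_i)$ is estimated by a frequency $\widehat\pi_i$ over $m_i'\ge Tw_i2^{-i}/L$ blocks. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
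\[
|\widehat\pi_i-\pi_i|\le\sqrt{2\pi_ix/m_i'}+x/m_i'\le\pi_i/2+2x/m_i' .
\]
We take $x=2\log n$ and note that $\gamma_i/m_i'\le Ls_i^2/(Tw_i^2)\le L^5/T$. Outside an event of probability at most $2L^2/n^2\le C/n$, all the candidates satisfy
\[
|\widehat\Psi_\ell(r)-\Psi_\ell(r)|\le\Psi_\ell(r)/2+CL^7/T,
\]
so that $\Psi_\ell(\widehat r_\ell)\le3\min_r\Psi_\ell(r)+CL^7/T$. Considering the largest power of two not exceeding $\min(r_*,T/L)$, we get $\Psi_\ell(\widehat r_\ell)\le C(1/r_*+L^7/T)$. The first claim follows by applying Proposition \ref{prop:var} and Lemma \ref{lem:ratio} conditionally on the first stage, and by bounding the loss by $1$ on the exceptional event.

If $p\le\sqrt n/\log^4n$, the last term of the bound is at most $C/n$, and $p\Lambda\le\sqrt n$. Then $k_*\le n^{2/(4\alpha+1)}$ if $\alpha\le1/4$, and $k_*\le n$ if $\alpha>1/4$. This gives the second claim.\qed

\subsection{Proof of the lower bounds in Theorem \ref{th:main}}

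After some reductions (Step 1), we place half of the mass of $\mu$ on a family of small cubes, chosen so that any $n$ of them share few coordinates (Steps 2 and 3). The model carries a random sign on each cube (Step 4). Information on $S_\ell$ then comes only from pairs of visited cubes with the same $\ell$th coordinate, and we bound it in Steps 5 and 6. Constants may now depend on $d$.

\medskip\noindent\textbf{Step 1: Reductions.}
Take independent inputs, and $Y\in\{-1,1\}$ with conditional mean $g(X_1-1/2)$, where the slope $g$ is either $g_0=\min(R,1)/2$ or $g_0(1+n^{-1/2})$. Both models belong to $\mathcal F(\mu)$, and $S_1=g^2/12$. Each call, wherever it is made, contributes at most $1/(12n)$ to the Kullback--Leibler divergence. The two-point method \cite[Ch.~2]{tsybakov} gives the lower bound $c/n$ for all procedures. This is enough if $\alpha\ge1/4$ or $p\Lambda\le n^{2\alpha}$.

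The class $\mathcal F(\mu)$ decreases with $q$, so it suffices to prove (ii) for $q=4$, where $\Lambda=1$. If $p\Lambda>n^{1/(4\alpha+1)}$, we work with the first $\lfloor n^{1/(4\alpha+1)}/\Lambda\rfloor$ inputs, and we let the others be independent uniform variables that $f$ ignores. This changes $\rho(n,p\Lambda)$ by a bounded factor only. We can thus assume that
\[
\alpha<1/4,\qquad n^{2\alpha}\le p\Lambda\le n^{1/(4\alpha+1)}.
\]
Set $k=\lfloor k_*\rfloor$ and $\delta=k^{-\alpha}$. Then
\begin{equation}\label{relations}
n\le k\le n^2,\qquad n^{2\alpha}\le\delta^{-2}\le\frac{np\Lambda}{k},\qquad\frac{\sqrt k}{n}\le\delta^2,\qquad\frac pk\to0 .
\end{equation}
Let $0<\kappa\le\beta\le1$ be constants; $\beta$ is fixed in Step 4 and $\kappa$ at the end. The constants $C$ below do not depend on $\kappa$. We set
\begin{equation}\label{Delta}
\Delta=\kappa\frac{\sqrt k}{n},\qquad\text{so that}\qquad\frac{\kappa}{\sqrt k}\le\Delta\le\beta\delta^2 .
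\end{equation}
Our goal is to bound the risk from below by $c\Delta^2$. Let
\[
D=\begin{cases}n^{5d}&\text{for (i)},\\ \lceil1/(\beta\delta^2)\rceil&\text{for (ii)},\end{cases}
\qquad K=kD,\qquad t=\lceil n^{\alpha/2}\rceil .
\]
In both cases, $D\ge1/(\beta\delta^2)$ and $\log K\le C\log n$.

\medskip\noindent\textbf{Step 2: A family of cubes.}
We identify $[k]^p$ with the partition of $[0,1]^p$ into products of bins. Given cubes $z(1),\dots,z(K)\in[k]^p$, let $\mu_0$ be the average of the uniform densities on these cubes, and let $\mu_{0,B}$ be its marginal density on the coordinates $B\subset[p]$. The \emph{slab} $(\ell,b)$ is the set $\{\nu\in[K]:z_\ell(\nu)=b\}$. We denote its cardinality by $D_{\ell b}$, and the cardinality of its intersection with a set $\mathcal Q\subset[K]$ by $N_{\ell b}$.

\begin{lemma}\label{lem:cubes}
There exist $K$ distinct cubes such that:
\begin{enumerate}
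\item[(a)] $D_{\ell b}\le2D$ for all $\ell,b$;
\item[(b)] for every $\mathcal Q\subset[K]$ with at most $n$ elements,
\[
\sum_{\ell,b}\binom{N_{\ell b}}2\ind\{N_{\ell b}\le t\}\le C\frac{pn^2}{k},\qquad
\sum_{\ell,b}N_{\ell b}\,\ind\{N_{\ell b}>t\}\le Cn;
\]
\item[(c)] in case (i), $\|\mu_{0,B}-1\|_\infty\le(2p)^{-d}$ whenever $|B|\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $z(\nu)$ independently and uniformly. We show that each property holds with probability tending to $1$. Two cubes coincide with probability at most $K^2k^{-p}$, which tends to $0$ because $p\ge n^{2\alpha}/\Lambda$. By Chernoff's bound, (a) fails with probability at most $pke^{-D/3}\to0$. Each value of $\mu_{0,B}$ is a binomial variable of mean $Kk^{-|B|}$, divided by this mean. In case (i), it violates (c) with probability at most
\[
2\exp\big(-Kk^{-d}(2p)^{-2d}/3\big)\le2\exp\big(-4^{-d}n^d/3\big),
\]
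and there are polynomially many such values.

For (b), fix $\mathcal Q$. The vectors $(N_{\ell b})_{b\in[k]}$, $\ell\in[p]$, are independent and multinomial. Multinomial counts are negatively associated \cite{JP}, so that, for every nondecreasing function $g$,
\[
\E\exp\Big(\sum_{\ell,b}g(N_{\ell b})\Big)\le\big(\E e^{g(N_{11})}\big)^{pk}.
\]
Moreover $\P(N_{11}=j)\le\lambda^j/j!$, with $\lambda=n/k\le1$. We use the functions
\[
g_1(j)=\frac1t\binom{\min(j,t)}2,\qquad g_2(j)=\frac{j\log t}{2}\,\ind\{j>t\}.
\]
We have $g_1(0)=g_1(1)=0$ and $e^{g_1(j)}-1\le j^2e^j/t$, whence $\E e^{g_1(N_{11})}\le1+C\lambda^2/t$. Also,
\[
\E e^{g_2(N_{11})}\le1+\sum_{j>t}(e\sqrt t/j)^j\le1+2^{-t},
\]
and $pk2^{-t}\to0$. There are at most $(K+1)^n\le e^{Cn\log n}$ sets $\mathcal Q$. By Markov's inequality and a union bound, with probability tending to $1$, all of them satisfy
\[
\sum_{\ell,b}g_1(N_{\ell b})\le C\frac{pn^2}{kt}+Cn\log n,\qquad\sum_{\ell,b}g_2(N_{\ell b})\le Cn\log n .
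\]
This implies (b), since $\log t\ge(\alpha/2)\log n$ and, by \eqref{relations}, $t\log n\le n^{2\alpha}/\Lambda\le np/k$.
\end{proof}

\noindent\textbf{Step 3: The input distribution.}
Fix such cubes, and let $\mu=(\mu_0+\mu_1)/2$, where the density $\mu_1$ corrects the marginals of $\mu_0$. In case (ii), take
\[
\mu_1(x)=\prod_{\ell=1}^p\big(2-\mu_{0,\{\ell\}}(x_\ell)\big).
\]
As $\mu_{0,\{\ell\}}=D_{\ell b}/D\le2$ on the bin $b$, each factor is a probability density, and $\mu$ has uniform marginals.

In case (i), we cancel the interactions of low order, as Alon et al.\ \cite{AGM} do on the discrete cube. Let $e_B=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\mu_{0,B'}$, with $\mu_{0,\emptyset}=1$, be the terms of the Hoeffding decomposition of $\mu_0$, and take
\[
\mu_1=1-\sum_{1\le|B|\le d}e_B .
\]
The sum has at most $p^d$ terms, each bounded by $2^d(2p)^{-d}$ because of (c). Hence $\mu_1\ge0$. The integral of $e_B$ in any variable of $B$ is zero, and $\mu_{0,B}=\sum_{B'\subset B}e_{B'}$. It follows that $\mu_1$ is a density, whose marginal on $B$ is $2-\mu_{0,B}$ for $|B|\le d$. Under $\mu$, any $d$ inputs are therefore independent and uniform.

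\medskip\noindent\textbf{Step 4: The models and the priors.}
For $\xi\in\{-1,1\}^K$, define the deterministic model
\[
f_\xi=\xi_\nu\,\frac{\mu_0}{\mu_0+\mu_1}\ \text{ on the cube }z(\nu),\qquad f_\xi=0\ \text{ outside the cubes}.
\]
A call in a cube reveals exactly the sign of this cube, and a call elsewhere reveals nothing. We have $|f_\xi|\le1$ and $\E|Y|=1/2$. The number $\sigma^2=\E(Y^2)$ thus lies in $[1/4,1]$, and it does not depend on $\xi$. Each $h_\ell$ is a step function, whose value on the bin $b$ is
\begin{equation}\label{H}
H_{\ell b}=\frac1{2D}\sum_{\nu:\,z_\ell(\nu)=b}\xi_\nu .
\end{equation}

For $\ell\in[p]$ and $a,\eta\in[0,1]$, the prior $\Pi(\ell,a,\eta)$ is defined as follows. Draw i.i.d.\ variables $\vartheta_1,\dots,\vartheta_k$, equal to $a$, $-a$, $0$ with probabilities $\eta/2$, $\eta/2$, $1-\eta$. Given these, the signs $\xi_\nu$ are independent, with means $\vartheta_{z_\ell(\nu)}$. We call the prior \emph{admissible} if $\eta^{1/q}a\le\sqrt{2\beta}\,\delta$. This implies $\eta a^2\le2\beta\delta^2$.

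\begin{lemma}\label{lem:test}
There is a choice of $\beta$, depending only on $R$, with the following property. Consider a procedure and two admissible priors with the same $\ell$, whose values of $\eta a^2$ differ by $\Delta$. If the Kullback--Leibler divergence between the two resulting laws of the observations is at most $1/2$, then
\[
\sup_{f\in\mathcal F(\mu)}\E\big[(\widehat S_\ell-S_\ell)^2\big]\ge c\Delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi=\Pi(\ell,a,\eta)$ be admissible. We first check the regularity of every $h_j$, $j\in[p]$. Write $h_j=h_j'+h_j''$, where $h_j'$ and $h_j''$ are obtained by replacing $\xi_\nu$ in \eqref{H} with $\vartheta_{z_\ell(\nu)}$ and with $\xi_\nu-\vartheta_{z_\ell(\nu)}$. By Jensen's inequality and (a), for all $j$,
\[
\|h_j'\|_q^q\le\frac1{2K}\sum_\nu|\vartheta_{z_\ell(\nu)}|^q\le\frac1k\sum_b|\vartheta_b|^q .
\]
The right hand side is at most $100\,\eta a^q$ with probability at least $0.99$.

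Given $\vartheta$, the $k$ values of $h_j''$ are independent. Each is a sum of at most $2D$ independent centered variables bounded by $1/D$. Their fourth and eighth moments are thus at most $C_0D^{-2}$ and $C_0D^{-4}$, for an absolute constant $C_0$. By Chebyshev's inequality, $\|h_j''\|_4^4\le(C_0+1)D^{-2}$ for all $j$, outside an event of probability at most $C_0p/k\to0$. Since $q\le4$ and $1/D\le\beta\delta^2$, we conclude that, with probability at least $0.99-o(1)$,
\[
\max_j\|h_j\|_q\le C_1\sqrt\beta\,\delta,
\]
where $C_1$ is absolute. For a function $h$ that is constant on the bins, the left hand side of \eqref{besov} is at most $2\|h\|_q\min(1,kv)^{1/q}$. As $\alpha<1/4\le1/q$, this is at most $2\|h\|_q(kv)^\alpha$. So \eqref{besov} holds on the above event if we choose $\beta=\min\{1,R^2/(4C_1^2)\}$.

We now locate $S_\ell$. Under $\Pi$, the variables $H_{\ell b}$, $b\in[k]$, are independent, centered and bounded by $1$. We have $V_\ell=k^{-1}\sum_bH_{\ell b}^2$, and the mean of the output is $\bar H=k^{-1}\sum_bH_{\ell b}$. A direct computation gives
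\[
\E_\Pi(V_\ell)=\frac1{4D}+u_\ell\,\eta a^2,\qquad u_\ell=\frac1{4D^2k}\sum_bD_{\ell b}(D_{\ell b}-1).
\]
By convexity and (a), $1/8\le u_\ell\le1$. Both $\Var_\Pi(V_\ell)$ and $\E_\Pi(\bar H^2)$ are at most $\E_\Pi(V_\ell)/k\le3\delta^2/k$, which is $o(\Delta^2)$ by \eqref{Delta}. Recall that $S_\ell=(V_\ell-\bar H^2)/(\sigma^2-\bar H^2)$. For large $n$, with $\Pi$-probability at least $0.98$, we therefore have
\begin{equation}\label{good}
f_\xi\in\mathcal F(\mu)\qquad\text{and}\qquad\big|S_\ell-\E_\Pi(V_\ell)/\sigma^2\big|\le\Delta/32 .
\end{equation}

For the two priors of the statement, the centres $\E_\Pi(V_\ell)/\sigma^2$ are at least $\Delta/8$ apart. By Pinsker's inequality, the laws of the observations are at total variation distance at most $1/2$. The test that selects the centre closest to $\widehat S_\ell$ then errs with probability at least $1/4$ under one of the priors. Under that prior, \eqref{good} shows that $f_\xi\in\mathcal F(\mu)$ and $|\widehat S_\ell-S_\ell|\ge\Delta/32$ hold together with probability at least $0.23$.
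\end{proof}

In the last two steps, the observations include the internal randomization of the procedure, and $N_{\ell b}$ refers to the random set $\mathcal Q$ of the cubes that it visits. Lemma \ref{lem:cubes}(b) applies to every realization of $\mathcal Q$.

\medskip\noindent\textbf{Step 5: Sequential designs.}
Let $\P_0$ be the law of the observations when the signs are i.i.d.\ uniform. It corresponds to $\eta=0$, for any $\ell$. Let $\P_\ell$ be their law under $\Pi(\ell,a,1)$ with $a=\sqrt\Delta$. These priors are admissible by \eqref{Delta}, and $a\le1/2$.

Suppose that a call reveals a new sign in the slab $(\ell,b)$, and that the signs already revealed in this slab have sum $M$. Under $\P_\ell$, the conditional mean of the new sign given the past is $x=a\tanh(M\operatorname{artanh}a)$, and $|x|\le\min(a,2a^2|M|)$. The contribution of this call to the divergence is $-\frac12\log(1-x^2)\le x^2\le4\Delta^2M^2$.

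For a given slab, let $N_j$ and $M_j$ be the number and the sum of the signs revealed in it after $j$ calls. Let $\iota_j=N_j-N_{j-1}$, which is known before the $j$th response. By the chain rule,
\begin{equation}\label{chain}
\KL(\P_0\,\|\,\P_\ell)\le4\Delta^2\sum_b\Sigma_{\ell b},\qquad\Sigma_{\ell b}=\E_0\sum_{j=1}^n\iota_jM_{j-1}^2 .
\end{equation}
The procedure may return preferentially to the slabs where $|M_j|$ is large. We show that this gains at most a constant factor:
\begin{equation}\label{mart}
\Sigma_{\ell b}\le10\,\Gamma,\qquad\text{where }\Gamma=\E_0\binom{N_{\ell b}}2 .
\end{equation}
Under $\P_0$, the process $Q_j=(M_j^2-N_j)/2$ is a martingale with increments $M_{j-1}(M_j-M_{j-1})$. Hence $\E_0(Q_n^2)=\Sigma_{\ell b}$. We have $\sum_j\iota_jN_{j-1}=\binom{N_n}2$, and $Q_{j-1}=0$ when $N_{j-1}=0$. By the martingale property,
\[
\Sigma_{\ell b}=\Gamma+2\,\E_0\sum_j\iota_j\ind\{N_{j-1}\ge1\}Q_{j-1}
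=\Gamma+2\,\E_0\big[(N_n-1)_+Q_n\big].
\]
Since $(N_n-1)_+^2\le2\binom{N_n}2$, the Cauchy--Schwarz inequality gives
\[
\Sigma_{\ell b}\le\Gamma+2\sqrt{2\Gamma\Sigma_{\ell b}}\le5\Gamma+\Sigma_{\ell b}/2,
\]
which is \eqref{mart}.

We combine \eqref{chain}, \eqref{mart} and Lemma \ref{lem:cubes}. Here $N_{\ell b}\le2D$, and $D\le Cnp/k$ by \eqref{relations} with $\Lambda=1$. Thus
\[
\frac1p\sum_\ell\KL(\P_0\,\|\,\P_\ell)\le\frac{C\Delta^2}{p}\Big(\frac{pn^2}{k}+Dn\Big)\le C\Delta^2\frac{n^2}{k}=C\kappa^2 .
\]
For $\kappa$ small enough, some $\ell$ satisfies the condition of Lemma \ref{lem:test}. This proves (ii).

\medskip\noindent\textbf{Step 6: Fixed designs.}
For an amplitude $a\in[\sqrt{2\beta}\,\delta,1]$ to be chosen, we compare $\Pi(\ell,a,\eta_0)$ and $\Pi(\ell,a,\eta_1)$, where
\[
\eta_0=\beta\delta^2/a^2\le1/2,\qquad\eta_1=\eta_0+\Delta/a^2\le2\eta_0 .
\]
Given the design, the signs observed in the different slabs $(\ell,b)$, $b\in[k]$, are independent. If $N$ signs are observed in a slab, their density with respect to the uniform law on $\{-1,1\}^N$ is $1-\eta+\eta F$, where
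\[
F(x)=\sum_{J\subset[N],\ |J|\text{ even}}a^{|J|}\prod_{j\in J}x_j\ \ge0 .
\]
Let $\kl_a(N)$ be the divergence of the law with $\eta=\eta_1$ from the law with $\eta=\eta_0$. The divergence between the two laws of all the observations is $\E\sum_b\kl_a(N_{\ell b})$. The expectation is over the design, whose law depends on neither $\ell$ nor $a$.

We bound $\kl_a(N)$ in two ways by a $\chi^2$ divergence. First, by data processing, it is at most the divergence between the Bernoulli laws with parameters $\eta_1$ and $\eta_0$. Hence
\begin{equation}\label{kl1}
\kl_a(N)\le\frac{(\eta_1-\eta_0)^2}{\eta_0(1-\eta_0)}\le\frac{2\Delta^2}{\beta a^2\delta^2}.
\end{equation}
Second, $1-\eta_0+\eta_0F\ge1/2$, and the monomials in $F$ are orthonormal. Hence
\begin{equation}\label{kl2}
\kl_a(N)\le\frac{2\Delta^2}{a^4}\sum_{j\ge2}\binom Nja^{2j}\le2\Delta^2\binom N2e^{Na^2}.
\end{equation}
We claim that there is a finite set $\mathcal A$ of amplitudes, all giving admissible priors, such that for every $N$,
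\begin{equation}\label{claim}
\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\kl_a(N)\le C\Delta^2\Big[\binom N2\ind\{N\le t\}+\frac{N}{\delta^2\Lambda}\ind\{N>t\}\Big].
\end{equation}
In both cases below $ta^2\le1$, so \eqref{kl2} settles $N\le t$.

\smallskip\noindent\underline{Case $q>2$.}
We take the single amplitude $a=\sqrt{2\beta}\,\delta$, for which both priors are admissible. We get $\kl_a(N)\le C\Delta^2N/\delta^2$ from \eqref{kl2} when $Na^2\le1$, and from \eqref{kl1} when $Na^2>1$.

\smallskip\noindent\underline{Case $q=2$.}
Admissibility now only asks that $\eta a^2\le2\beta\delta^2$, which holds for $\eta_0$ and $\eta_1$ at any amplitude. Let $\tau$ range over the powers of two in $[n^{3\alpha/4},n^\alpha]$, and take
\[
a_\tau^2=\frac{\alpha\log n}{2\tau}.
\]
There are at least $c\log n$ such amplitudes, and $2\beta\delta^2\le a_\tau^2\le1/t$ for large $n$. Let $N>t$. If $\tau\ge N$, then \eqref{kl2} and \eqref{relations} give
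\[
\kl_{a_\tau}(N)\le\Delta^2N\tau\,n^{\alpha/2}\le\Delta^2Nn^{3\alpha/2}\le\frac{\Delta^2N}{\delta^2\Lambda}.
\]
If $\tau<N$, then \eqref{kl1} gives $\kl_{a_\tau}(N)\le C\Delta^2\tau/(\delta^2\log n)$. The powers of two below $N$ have sum at most $2N$, so these terms contribute at most $C\Delta^2N/(\delta^2\log^2n)$ to the average. This proves \eqref{claim}.

\smallskip
Finally, by \eqref{claim}, Lemma \ref{lem:cubes}(b) and \eqref{relations},
\[
\frac1{p|\mathcal A|}\sum_{\ell}\sum_{a\in\mathcal A}\E\sum_b\kl_a(N_{\ell b})
\le\frac{C\Delta^2}{p}\Big(\frac{pn^2}{k}+\frac{n}{\delta^2\Lambda}\Big)\le C\Delta^2\frac{n^2}{k}=C\kappa^2 .
\]
For $\kappa$ small enough, some pair $(\ell,a)$ satisfies the condition of Lemma \ref{lem:test}. Since any $d$ inputs are independent under $\mu$, this proves the lower bound in (i) and the last assertion of the theorem.\qed

\end{document}
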